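\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,array}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Vhat}{\widehat{V}}
\newcommand{\Qhat}{\widehat{Q}}
\newcommand{\Vtil}{\widetilde{V}}
\newcommand{\Qtil}{\widetilde{Q}}

\title{Graph-Based Stochastic Power-UCT:\\
A Short Proof of the Square-Root Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Monte-Carlo graph search, a node reads the estimates of its children at
random visit counts that other parents also influence. Tran, Mai, Ta and Dam
proved that Graph-Based Stochastic Power-UCT nevertheless estimates the
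finite-horizon value with expected error $O(n^{-1/2})$, and that its estimates
concentrate polynomially at every node. We give a short proof of both
statements under the same assumptions. Each error sequence is bounded by a
nonincreasing random sequence whose $L^q$ norms all decay at the square-root
rate. Monotonicity makes visits from other parents harmless, and one
deterministic comparison of indices controls the value backup. Concentration
is invoked only for averages of bounded i.i.d.\ variables. The constants do
not depend on the power $p$, and the proof includes the max backup $p=\infty$,
which the original theorem excludes.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Monte-Carlo Tree Search (MCTS)~\cite{coulom,kocsis} plans by simulating
trajectories, with a bandit rule choosing the action at each node. The returns
seen by one bandit drift as the bandits below it learn, which makes the
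analysis delicate. Shah, Xie and Xu~\cite{shah} obtained an $O(n^{-1/2})$ rate
by using a polynomial exploration bonus. Dam, Maillard and
Kaufmann~\cite{dam2024} extended this to power mean backups in stochastic
Markov decision processes (MDPs).

Graph search adds a second difficulty, because a child may be shared by
several parents. Tran, Mai, Ta and Dam~\cite{tran} introduced Graph-Based
Stochastic Power-UCT (GS-Power-UCT), which keeps one node for each pair of a
state and a depth. Their main result is that the expected absolute error at
the root is $O(n^{-1/2})$ for each finite power $p$
\cite[Theorem~1]{tran}. They derive it from polynomial concentration of every
estimate in the graph \cite[Theorem~5]{tran}.

That proof passes a tail bound at fixed counts from each depth to the one
above. Since the algorithm uses its estimates at random counts, much of the
work goes into converting between the two. It takes an inequality for
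adaptively selected sums, three dyadic decompositions, and a node lemma with
separate arguments for zero and positive values. With a different induction
hypothesis, none of these steps is needed.

\paragraph{Contributions.}
\begin{enumerate}
\item We reprove both theorems (Theorem~\ref{thm:main}) from an induction
hypothesis that is the same at every depth: the error lies below a
\textbf{monotone envelope} (Definition~\ref{def:envelope}). Shared children
are then handled by monotonicity and the triangle inequality
(Lemma~\ref{lem:Q}).

\item We bound the value backup by a \textbf{deterministic inequality}
(Lemma~\ref{lem:V}). One argument covers tied actions, zero values and the
initial evaluation of a node.

\item We use only that the backup lies between the weighted average and the
maximum. The result is therefore \textbf{uniform in $p\in[1,\infty]$}. The
case $p=\infty$ is outside the guarantees of~\cite{tran}, although it is the
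setting selected for GS-Power-UCT in four of the five benchmarks there.
\end{enumerate}

The complete proofs are in Appendix~\ref{app:proofs}.
Section~\ref{sec:related} identifies the ideas taken from earlier work.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Markov Decision Process}

Fix an MDP with transition kernel $P$, discount $\gamma\in[0,1)$, at most $K$
actions per state, and rewards in $[0,R_{\max}]$ with means $r(s,a)$. Put
$L=R_{\max}/(1-\gamma)$, where we may take $R_{\max}>0$. An evaluator called
at $s$ returns a sample in $[0,L]$ with mean $V_0(s)$.
Assumption~\ref{assump} in Appendix~\ref{app:assumptions} states the
finiteness and sampling conditions.

Fix a nonterminal state $s_0$ and a horizon $H\ge1$. A \emph{node} is a pair
$v=(s,h)$ with $0\le h\le H$ such that $s$ can be reached from $s_0$ in $h$
steps. The root is $v_0=(s_0,0)$. A node is a \emph{leaf} if $h=H$ or $s$ is
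terminal, and is \emph{internal} otherwise. The \emph{children} of an internal
node $(s,h)$ are the nodes $(s',h+1)$ with $P(s'\mid s,a)>0$ for some $a$.
The target of a leaf is $\Vtil(v)=V_0(s)$, and the targets of an internal node
are
\[
  \Qtil(v,a)=r(s,a)+\gamma\sum_{s'}P(s'\mid s,a)\,\Vtil(s',h+1),
  \qquad
  \Vtil(v)=\max_a\Qtil(v,a).
\]

\subsection{Concentration Framework}

In the terminology of~\cite{tran}, a sequence $(U_k)$ concentrates towards $u$
at rate $(\alpha,\beta)$ if, for some constant $c$,
\begin{equation}\label{eq:concentration}
  \PP(|U_k-u|>\varepsilon)\le c\,k^{-\alpha}\varepsilon^{-\beta}
  \qquad\text{for all }k\ge1,\ \varepsilon>0.
\end{equation}
We will deduce such bounds from the following notion. Write
$\|X\|_q=(\EE|X|^q)^{1/q}$.

\begin{definition}[Envelope]\label{def:envelope}
An \emph{envelope} is a random sequence $e_1\ge e_2\ge\dots\ge0$ such that
\[
  \sup_{k\ge1}\sqrt{k}\,\|e_k\|_q<\infty
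  \qquad\text{for every }q\in[1,\infty).
\]
A sequence of estimates $(U_k)$ with target $u$ \emph{has envelope} $e$ if,
almost surely, $|U_k-u|\le e_k$ for all $k\ge1$.
\end{definition}

By Minkowski's inequality, a finite sum of envelopes is an envelope, whatever
their dependence. Moreover, if $e$ is an envelope, $d\ge1$ is a constant, and
$A\ge0$ is a random variable with finite moments of all orders, then
\begin{equation}\label{eq:closure}
  \frac1k\sum_{j=1}^k e_j,\qquad
  e_{\lceil k/d\rceil},\qquad
  \frac{A}{\sqrt k}
\end{equation}
are envelopes. For the first, running averages preserve monotonicity and
$\sum_{j\le k}j^{-1/2}\le2\sqrt k$. The other two are immediate.

\section{Graph-Based Stochastic Power-UCT}
\label{sec:algorithm}

We restate Algorithm~1 of~\cite{tran}. The tuning in Table~1 of that paper
uses exponents $\beta_0>8$, $\beta_{h+1}=4(\beta_h+1)$, $\alpha_h=\beta_h/2$
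and $b_h=\beta_h/4$. The algorithm depends on them only through the ratios
$b_h/\beta_h=1/4$ and $\alpha_h/\beta_h=1/2$. Its remaining parameters are
$C>0$ and the power $p$.

Estimates are indexed by their own counts. Thus $\Vhat_t(v)$ is the value
returned by the $t$-th visit to $v$, counting visits from all parents, and
$\Qhat_k(v,a)$ is the estimate after $a$ has been selected $k$ times at $v$,
with $\Qhat_0=0$. When $v$ is understood, $N_a(t)$ is the number of selections
of $a$ in the first $t$ visits to $v$.

Each simulation is one visit to the root. A visit to a leaf calls the
evaluator and returns the average of all samples drawn at that leaf. The first
visit to an internal node other than the root returns one evaluator sample and
selects no action. Any other visit to an internal node $v=(s,h)$, say visit
$t+1$, has three steps.

\paragraph{Step 1: Selection.}
Select an untried action if there is one. Otherwise, breaking ties
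arbitrarily, select an action $a$ that maximizes the index
\begin{equation}\label{eq:index}
  I_a(t)=\Qhat_{N_a(t)}(v,a)+B_a(t),
  \qquad
  B_a(t)=\frac{C\,t^{1/4}}{\sqrt{N_a(t)}}.
\end{equation}

\paragraph{Step 2: Action update.}
Suppose this is the $k$-th selection of $a$ at $v$. Draw a reward $X_k$ and a
child $S_k=(s',h+1)$ from the simulator. Visit $S_k$, let $W_k$ be the value it
returns, and set
\begin{equation}\label{eq:Q}
  \Qhat_k(v,a)=\frac1k\sum_{i=1}^k(X_i+\gamma W_i).
\end{equation}

\paragraph{Step 3: Value backup.}
With $n=t+1$, return
\[
  \Vhat_n(v)=\Bigl(\sum_a\frac{N_a(n)}{n}\,\Qhat_{N_a(n)}(v,a)^p\Bigr)^{1/p},
\]
or $\Vhat_n(v)=\max_a\Qhat_{N_a(n)}(v,a)$ if $p=\infty$.

\medskip
Since $R_{\max}+\gamma L=L$, all estimates and targets lie in $[0,L]$. The
weights $N_a(n)/n$ sum to at most one. Putting any missing weight on the value
zero and applying Jensen's inequality gives, for all $p\in[1,\infty]$,
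\begin{equation}\label{eq:sandwich}
  \sum_a\frac{N_a(n)}{n}\,\Qhat_{N_a(n)}(v,a)
  \;\le\;\Vhat_n(v)\;\le\;\max_a\Qhat_{N_a(n)}(v,a).
\end{equation}
No other property of the power mean will be used.

\section{Theoretical Analysis}
\label{sec:theory}

As in~\cite{tran}, we let the search run indefinitely. Almost surely every
count is then attained, so all the estimates above are defined
(Appendix~\ref{app:assumptions}). We construct envelopes from the leaves
upwards.

\subsection{Sample Averages}

The first lemma is classical. It is the only concentration bound we need.

\begin{lemma}[Sample averages]\label{lem:iid}
Let $Y_1,Y_2,\dots$ be i.i.d.\ in $[0,L]$ with mean $\mu$, and let
$\bar Y_j$ be the average of the first $j$ terms. Then
$\xi_k=\sup_{j\ge k}|\bar Y_j-\mu|$ is an envelope.
\end{lemma}

\subsection{Action Values with Shared Children}

When an action leads to a given child for the $j$-th time, that child has been
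visited at least $j$ times. Visits from other parents can only move it further
along its envelope. This is all that the graph structure requires.

\begin{lemma}[From children to actions]\label{lem:Q}
Let $v$ be internal. If $(\Vhat_k(w))_k$ has an envelope for every child $w$
of $v$, then $(\Qhat_k(v,a))_k$ has an envelope for every action $a$.
\end{lemma}

\subsection{A Deterministic Bound for the Value Backup}

After a burn-in period, every action either has been selected a constant
fraction of the time or has an error smaller than its gap. An action of the
first kind is estimated accurately. An action of the second kind cannot push
the maximum in~\eqref{eq:sandwich} above the target. The usual bound on
suboptimal selections then controls the weighted average.

\begin{lemma}[From actions to the node]\label{lem:V}
Fix a run of the algorithm and an internal node $v$, and put
$\Delta_a=\Vtil(v)-\Qtil(v,a)$. Suppose the numbers $e_1\ge e_2\ge\cdots$
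satisfy $|\Qhat_k(v,a)-\Qtil(v,a)|\le e_k$ for all $a$ and all $k\ge1$, and
that
\begin{equation}\label{eq:tau}
  \tau=K+1+\Bigl\lceil\sup_{k\ge1}k^3(3e_k/C)^8\Bigr\rceil
\end{equation}
is finite. Then, for every $n\ge1$,
\begin{equation}\label{eq:V}
  |\Vhat_n(v)-\Vtil(v)|
  \le e_{\lceil n/(32K)\rceil}+\frac{2L\tau}{n}
     +\frac{4C^2}{\sqrt n}\sum_{a:\Delta_a>0}\frac1{\Delta_a}.
\end{equation}
\end{lemma}

\subsection{Main Result: Convergence at Every Node}

If $e$ is an envelope, then $\tau$ has finite moments of all orders, and the
right side of~\eqref{eq:V} is again an envelope. This closes the induction.

\begin{theorem}[Convergence of GS-Power-UCT]\label{thm:main}
Let Assumption~\ref{assump} hold, and let $C>0$ and $p\in[1,\infty]$. For each
$q\in[1,\infty)$ there is a finite constant $c_q$, independent of $p$ and of
the tie-breaking rule, such that for all $n\ge1$,
\begin{equation}\label{eq:main}
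  \Bigl\|\sup_{k\ge n}|\Vhat_k(v)-\Vtil(v)|\Bigr\|_q\le\frac{c_q}{\sqrt n},
  \qquad
  \Bigl\|\sup_{k\ge n}|\Qhat_k(v,a)-\Qtil(v,a)|\Bigr\|_q\le\frac{c_q}{\sqrt n}.
\end{equation}
The first bound holds at every node, and the second for every action at every
internal node. In particular:
\begin{enumerate}
\item[(i)] After $n$ simulations,
$\EE|\Vhat_n(s_0,0)-\Vtil(s_0,0)|\le c_1n^{-1/2}$.
\item[(ii)] Each sequence $(\Vhat_k(v))_k$ and $(\Qhat_k(v,a))_k$ concentrates
towards its target at rate $(\beta/2,\beta)$, for every $\beta\ge1$.
\end{enumerate}
\end{theorem}

For finite $p$, part~(i) is Theorem~1 of~\cite{tran}. Part~(ii) gives
Theorem~5 of~\cite{tran}: at depth $h$, take $\beta=\beta_h$ for $\Vhat$ and
$\beta=\beta_{h+1}$ for $\Qhat$. Table~\ref{tab:compare} compares the two
proofs.

\begin{table}[t]
\caption{The steps of the original proof and what replaces them. Lemma
numbers in the middle column refer to~\cite{tran}.}
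\label{tab:compare}
\centering\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{0.19\textwidth}
                  >{\raggedright\arraybackslash}p{0.42\textwidth}
                  >{\raggedright\arraybackslash}p{0.31\textwidth}@{}}
\toprule
\textbf{Step} & \textbf{Tran et al.} & \textbf{This paper}\\
\midrule
Induction hypothesis
& Tail bounds whose exponents change at each depth
& Existence of an envelope\\
Shared children
& Selection inequality and two dyadic maximal bounds (Lemma~1)
& $e_k\le e_j$ for $k\ge j$\\
Random action counts
& A third dyadic decomposition (Lemma~3)
& No step needed\\
Value backup
& A good event for each starting count, estimates for $x\mapsto x^p$, two
cases for the target, and conversion of tail exponents (Lemma~4)
& One deterministic index comparison, \eqref{eq:key}\\
\bottomrule
\end{tabular}
\end{table}

\section{Limitations}
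\label{sec:limitations}

\begin{itemize}
\item \textbf{Size of the constants:} As in~\cite{tran}, the constants depend
on the instance, including its positive gaps and its horizon. Ours grow very
quickly with $H$, and we have not optimized them. Orseau and
Munos~\cite{orseau} show that a polynomial-bonus variant of UCT can incur
regret doubly exponential in the depth.
\item \textbf{Merging across depths:} The induction needs an acyclic graph. It
does not address the separate results of~\cite{tran} on the variants that keep
one node per state.
\end{itemize}

\section{Related Work}
\label{sec:related}

\paragraph{MCTS with polynomial bonuses.}
Induction over depth, with each node viewed as a nonstationary bandit, goes
back to Kocsis and Szepesv\'ari~\cite{kocsis}. Polynomial exploration was
analyzed by Auger, Cou\"etoux and Teytaud~\cite{auger}. The bonus
in~\eqref{eq:index} and the recursion on polynomial tail exponents are due to
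Shah, Xie and Xu~\cite{shah}. Their approach has been adapted to stochastic
transitions~\cite{dam2024,comer} and to partial observability~\cite{kong}.
Power mean backups were proposed in~\cite{dam2020}. We keep the alternation
between action estimates and value estimates used in~\cite{dam2024}.

\paragraph{Graph-based planning.}
Leurent and Maillard~\cite{leurent} analyzed state merging for optimistic
planning. The closest work is~\cite{tran}, which contains the only earlier
proof of the theorem known to us, and we reuse several of its ideas. The
splitting of an action error into an i.i.d.\ part and child errors comes from
its Lemma~1. Its Lemma~4 bounds errors by a fraction of the bonus and, when all
targets are zero, compares action counts. Its analysis of full merging is
pathwise. That analysis uses~\eqref{eq:sandwich} and sums bounds of the form
$Zk^{-\vartheta}$ over distinct child counts, where $Z$ has all moments and
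$\vartheta<1/2$. By the law of the iterated logarithm, a bound of that form
cannot reach $\vartheta=1/2$ for nondegenerate noise.
Definition~\ref{def:envelope} avoids the loss by requiring only monotonicity of
the paths and placing the rate on the moments.

\paragraph{Action counts under UCB rules.}
Bounding the count of a suboptimal action by comparing its index with that of
an optimal action is standard~\cite{auer}. Kalvit and Zeevi~\cite{kalvit} and
Khamaru and Zhang~\cite{khamaru} show that UCB balances its samples among
actions with equal or nearly equal means. Lemma~\ref{lem:V} uses a crude form
of this balance. What we add is to apply it to every action whose gap is at
most its current error bound, a condition that monotonicity carries back to
all earlier times.

\section{Conclusion}
\label{sec:conclusion}

Sample averages have envelopes, and both updates of GS-Power-UCT preserve this
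property. The square-root rate and polynomial concentration at every node
follow, uniformly over all powers from the arithmetic mean to the maximum. It
would be interesting to know whether envelopes can also improve the exponent
for full merging.

\appendix

\section{Standing Assumptions}
\label{app:assumptions}

These are the conditions of \cite[Assumption~1]{tran}. The MDP may contain
cycles.

\begin{assumption}\label{assump}
\leavevmode
\begin{enumerate}
\item The horizon is finite and $\gamma\in[0,1)$. Each nonterminal state has
between one and $K$ actions, each $P(\cdot\mid s,a)$ has finite support, and
rewards belong to $[0,R_{\max}]$. In particular, there are finitely many nodes.
\item For each internal node and action, the pairs $(X_i,S_i)_{i\ge1}$ are
i.i.d.\ with the law given by the MDP. The two entries of a pair may be
dependent.
\item The evaluator samples drawn at a node $(s,h)$ are i.i.d.\ in $[0,L]$ with
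mean $V_0(s)$. They equal zero if $s$ is terminal.
\end{enumerate}
\end{assumption}

\paragraph{All counts are attained.}
This fact, also observed in~\cite{tran}, serves only to make the estimates
well defined. Suppose an internal node is visited infinitely often. Then some
action $a$ is selected there infinitely often. Along these selections,
\eqref{eq:index} gives
\[
  N_b(t)^{-1/2}\le N_a(t)^{-1/2}+\frac{L}{Ct^{1/4}}\longrightarrow0
\]
for every action $b$. So every action is selected infinitely often, and almost
surely every child is drawn infinitely often. Induction from the root covers
all nodes.

\section{Detailed Proofs}
\label{app:proofs}

We use two textbook inequalities. Hoeffding's lemma~\cite{hoeffding} states
that $\EE\exp(\lambda(Y-\EE Y))\le\exp(\lambda^2L^2/8)$ for $Y\in[0,L]$ and
real $\lambda$. Ville's inequality~\cite{ville} states that a nonnegative
supermartingale started at $1$ ever reaches the level $u>0$ with probability
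at most $1/u$.

\subsection{Proof of Lemma~\ref{lem:iid}}

\begin{proof}
The sequence $\xi$ is nonincreasing. Fix $\varepsilon>0$. For
$\lambda=\pm4\varepsilon/L^2$, Hoeffding's lemma shows that
\[
  \exp\bigl(\lambda j(\bar Y_j-\mu)-2j\varepsilon^2/L^2\bigr)
\]
is a supermartingale in $j$, started at $1$. If $\xi_k>\varepsilon$, one of
these two processes reaches $\exp(2k\varepsilon^2/L^2)$. Ville's inequality
with $\varepsilon=z/\sqrt k$ therefore gives
$\PP(\sqrt k\,\xi_k>z)\le2\exp(-2z^2/L^2)$ for all $z>0$. Hence each moment of
$\sqrt k\,\xi_k$ is bounded uniformly in $k$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:Q}}

\begin{proof}
The variables $Y_i=X_i+\gamma\Vtil(S_i)$ are i.i.d.\ in $[0,L]$ with mean
$\Qtil(v,a)$. Let $\xi$ be their envelope from Lemma~\ref{lem:iid}, and let
$e^w$ be an envelope for the child $w$.

If $i$ is the $j$-th index with $S_i=w$, then $W_i=\Vhat_\ell(w)$ for some
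$\ell\ge j$, so $|W_i-\Vtil(w)|\le e^w_\ell\le e^w_j$. By~\eqref{eq:Q} and
$\gamma\le1$,
\[
  |\Qhat_k(v,a)-\Qtil(v,a)|
  \le\xi_k+\frac1k\sum_{i=1}^k|W_i-\Vtil(S_i)|
  \le\xi_k+\sum_w\frac1k\sum_{j=1}^k e^w_j.
\]
By~\eqref{eq:closure}, the right side is a finite sum of envelopes.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:V}}

\begin{proof}
We omit $v$ from the notation. The error is at most $L$, so we may assume
$n\ge2\tau$. Put $m=\lceil n/(32K)\rceil$.

Let $t\ge\tau$. Since $\tau\ge K+1$, every action has been tried in the first
$t$ visits. For $1\le k\le t$, \eqref{eq:tau} gives
$k^4(3e_k/C)^8\le k\tau\le t^2$. Taking eighth roots at $k=N_a(t)$,
\begin{equation}\label{eq:third}
  e_{N_a(t)}\le\tfrac13B_a(t)\qquad\text{for all $a$ and all $t\ge\tau$.}
\end{equation}

\smallskip\noindent\textbf{The index comparison.}
Call an action $b$ a \emph{contender} if $\Delta_b\le e_{N_b(n)}$. Optimal
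actions are contenders, so at least one exists. Let $b$ be any contender, let
$\tau\le t<n$, and let $a$ be the action selected at visit $t+1$. By
monotonicity and~\eqref{eq:third},
$\Delta_b\le e_{N_b(t)}\le\frac13B_b(t)$. Using~\eqref{eq:third} again for
the errors of both actions,
\[
  \Vtil+\tfrac13B_b(t)
  \le\Vtil-\Delta_b+\tfrac23B_b(t)
  \le I_b(t)\le I_a(t)
  \le\Vtil-\Delta_a+\tfrac43B_a(t).
\]
That is,
\begin{equation}\label{eq:key}
  B_b(t)+3\Delta_a\le4B_a(t).
\end{equation}
Keeping one term on the left at a time and squaring, we get
$N_a(t)\le16N_b(t)$ and $\Delta_a^2N_a(t)\le\frac{16}{9}C^2\sqrt t$.

\smallskip\noindent\textbf{Action counts.}
Let $M_a=N_a(n)-N_a(\tau)$, so that $\sum_aM_a=n-\tau\ge n/2$. If $M_a>0$, let
$t+1$ be the last of the first $n$ visits at which $a$ is selected. Then
$\tau\le t<n$ and $N_a(t)=N_a(n)-1\ge M_a$. Hence every action $a$ and every
contender $b$ satisfy
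\begin{equation}\label{eq:counts}
  M_a\le16N_b(n),\qquad \Delta_a^2M_a\le2C^2\sqrt n.
\end{equation}
Summing the first inequality over $a$ shows that $N_b(n)\ge m$ for every
contender $b$.

\smallskip\noindent\textbf{The backup.}
A contender $a$ thus has $e_{N_a(n)}\le e_m$, and any other action has
$e_{N_a(n)}<\Delta_a$ by definition. So the error of every action is at most
$e_m+\Delta_a$. Since $\Qtil(a)=\Vtil-\Delta_a$, this reads
\[
  \Vtil-e_m-2\Delta_a\le\Qhat_{N_a(n)}(a)\le\Vtil+e_m.
\]
The upper bound in~\eqref{eq:sandwich} gives $\Vhat_n\le\Vtil+e_m$. The lower
bound, together with $\Qhat\ge0$ and~\eqref{eq:counts}, gives
\begin{align*}
  \Vhat_n\ge\sum_a\frac{M_a}{n}\,\Qhat_{N_a(n)}(a)
  &\ge\Bigl(1-\frac\tau n\Bigr)\Vtil-e_m-\frac2n\sum_a\Delta_aM_a\\
  &\ge\Vtil-\frac{L\tau}{n}-e_m
      -\frac{4C^2}{\sqrt n}\sum_{a:\Delta_a>0}\frac1{\Delta_a}.\qedhere
\end{align*}
\end{proof}

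\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
We show, by downward induction on the depth, that every sequence of estimates
has an envelope. At a leaf this is Lemma~\ref{lem:iid}.

Let $v$ be internal. By the induction hypothesis and Lemma~\ref{lem:Q}, each
action at $v$ has an envelope. Their sum $e$ is an envelope for all of them.
For every $q\ge2$,
\[
  \EE\Bigl(\sup_{k\ge1}k^3e_k^8\Bigr)^q
  \le\sum_{k\ge1}k^{3q}\|e_k\|_{8q}^{8q}
  \le\Bigl(\sup_{k\ge1}\sqrt k\,\|e_k\|_{8q}\Bigr)^{8q}\sum_{k\ge1}k^{-q}
  <\infty.
\]
So the variable $\tau$ in~\eqref{eq:tau} has finite moments of all orders, and
Lemma~\ref{lem:V} applies almost surely. It gives, for all $n\ge1$,
\[
  |\Vhat_n(v)-\Vtil(v)|\le e_{\lceil n/(32K)\rceil}+\frac{A}{\sqrt n},
  \qquad
  A=2L\tau+4C^2\sum_{a:\Delta_a>0}\frac1{\Delta_a}.
\]
This bound is an envelope by~\eqref{eq:closure}, which completes the induction.

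If $(U_k)$ has target $u$ and envelope $e$, then
$\sup_{k\ge n}|U_k-u|\le e_n$. There are finitely many nodes and actions,
so~\eqref{eq:main} follows. None of the bounds above involves $p$ or the
tie-breaking rule.

The root is visited exactly once per simulation, so $q=1$ gives~(i). Markov's
inequality with $q=\beta$ gives
$\PP(|U_k-u|>\varepsilon)\le c_\beta^\beta\,k^{-\beta/2}\varepsilon^{-\beta}$
for each sequence of estimates, which is~(ii).
\end{proof}

\end{document}
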